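\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clamp}{\operatorname{clamp}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Timed Specifications under Buridan's Principle:\\
Continuous Realisability Is $\Sigma^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The timed specification theory of Chilton, Kwiatkowska and Wang calls a
component realisable if it never has to stop time. A physical component that
cannot stop time faces a further restriction, known as Buridan's principle:
the times of its outputs depend continuously on the times of its inputs. In
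this paper we study what that restriction does to the theory.

We prove that the existence of a continuous implementation of a deterministic
timed I/O automaton is $\Sigma^1_1$-complete. Hardness holds for realisable,
strongly non-Zeno automata with one clock that are \emph{one-shot}: the
environment acts only once, before any output. Refinement with respect to
continuous environments is $\Pi^1_1$-complete. The reason is that the winding
numbers of an implementation can be made to behave as the registers of an
arbitrary machine.

We then allow timing differences to be amplified by at most a factor of order
$e^{\lambda t}$ in time $t$. For closed, strongly non-Zeno one-shot automata
with rational constants, the finite thresholds on $\lambda$ for
implementability are exactly the non-negative upper limits of computable
rational sequences.

Finally, we extend the exponential reliability law of the synchroniser to every
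deterministic timed I/O automaton, provided each input arrives once,
independently and uniformly in a unit window. For all but countably many timing
tolerances, the least probability $p(\lambda)$ of ever failing has an exact
exponent $\lim_{\lambda\to\infty}-\lambda^{-1}\ln p(\lambda)\in[0,\infty]$. For
one-shot automata and vanishing tolerance, the exponent is the longest time for
which a continuous device can remain correct after the input. It is an integer
or infinite when the constants are integers, and it is not computable.
\end{abstract}

\begin{keyword}
timed automata \sep specification theory \sep realisability \sep
controller synthesis \sep metastability \sep analytical hierarchy
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A timed specification theory~\cite{dAHS02,GLLLNW23} describes a component by
assumptions on the timing of its inputs and guarantees on the timing of its
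outputs. Such a theory should be able to say which specifications can be built.
Chilton, Kwiatkowska and Wang first gave a theory in which components may freeze
the clock~\cite{CKW12}, and then withdrew that power as
unrealistic~\cite{CKW13}. In the second theory a backward fixpoint computation,
$\top$-backpropagation, removes everything that depends on stopping time. What
remains is called \emph{realisable}.

Circuit designers have a specific reason for stopping clocks~\cite{MTCMR00}. A
physical device responds continuously to the arrival time of an input, so it
cannot always turn that time into a discrete decision within a fixed
deadline~\cite{LP76,Marino81}. Lamport calls this \emph{Buridan's
principle}~\cite{Lamport12}. A stoppable clock lets a device wait until it has
decided. A component without one must meet its deadlines while undecided, and so
its strategy has to be continuous. Timed games impose no such condition.

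Continuity is not always an obstacle, since an undecided device may emit an
output at an intermediate time. Lamport left open the problem of characterising
the synchronisation that is possible without arbitration~\cite{Lamport03}. We
consider the corresponding problem for timed specifications, in three parts. All
automata in this paper are deterministic.

\paragraph{Which specifications have a continuous implementation?} No effective
characterisation exists, because the problem is $\Sigma^1_1$-complete
(Theorem~\ref{thm:main}). Hardness needs one clock and one input event, in a
strongly non-Zeno automaton that is realisable in the sense of~\cite{CKW13}. It
survives a positive timing tolerance. The refinement and realisation operations
of~\cite{CKW13} have no effective counterparts for continuous components either
(Corollaries~\ref{cor:ref} and~\ref{cor:fixed}).

\paragraph{How fast must the technology be?} A latch with time constant
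$1/\lambda$ amplifies a timing difference by about $e^{\lambda t}$ in time $t$.
Some specifications can be met with certainty when $\lambda$ is above a positive
threshold and cannot when it is below. We determine exactly which thresholds
occur for closed, strongly non-Zeno one-shot automata with rational constants
(Theorem~\ref{thm:rates}).

\paragraph{How reliable can an implementation be?} A synchroniser that is given
time $S$ to settle fails with probability about
$e^{-\lambda S}$~\cite{Kinniment07}. We show that every automaton has a settling
time in this sense, optimised over all devices, when each input arrives once at
a uniformly random time (Theorem~\ref{thm:law}). The optimum is approached by
placing latches in front of a device that does not depend on $\lambda$. For
one-shot automata we identify the settling time and show that it cannot be
computed (Theorem~\ref{thm:postpone}, Corollaries~\ref{cor:integer}
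and~\ref{cor:uncomputable}).

\medskip

The lower bounds all come from one observation. Two output times can describe a
point on a circle. As the input time sweeps its window, a continuous device
moves this point round the circle an integer number of times. The automaton sees
only one execution, and cannot see that integer. However, if it checks an
approximate linear relation between points in every execution, then the winding
numbers satisfy the relation exactly. A finite automaton thereby gains control
of unbounded integer registers.

\paragraph{Outline} Section~\ref{sec:frame} defines continuous implementations.
Section~\ref{sec:winding} builds specifications whose implementations correspond
to the runs of a given machine. Section~\ref{sec:real} derives the results on
realisability, refinement and thresholds, and Section~\ref{sec:law} treats
failure probabilities. Section~\ref{sec:exam} gives an example,
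Section~\ref{sec:comp} discusses related work, and Section~\ref{sec:concl}
concludes. The $\Sigma^1_1$ upper bound is in~\ref{app:upper}.

\section{Continuous Implementations of Timed Specifications}
\label{sec:frame}

\subsection{Timed I/O Automata}

We use the timed I/O automata (TIOAs) of~\cite{CKW13}, assumed deterministic,
and we allow rational constants. A TIOA is a timed automaton with inputs $I$ and
outputs $O$ in which each location has an invariant and a co-invariant. A finite
timed trace leads to a plain state or to one of two absorbing states. A disabled
input or an expired co-invariant leads to $\bot$, meaning that an assumption is
broken. A disabled output or an expired invariant leads to $\top$, meaning that
a guarantee is broken.

A TIOA is \emph{realisable} if it does not start in $\top$, no input leads from
a plain state to $\top$, and from every reachable plain state it can either wait
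forever or wait until an output is enabled. It is \emph{strongly non-Zeno} if
its plain executions contain a bounded number of actions per time unit.

\begin{definition}
A TIOA is \emph{one-shot} if it has a single input action and:
\begin{itemize}
\item its initial location enables the input and no output, has a trivial
invariant, has a co-invariant that expires after time $1$, and is never
re-entered;
\item all other locations disable the input and have trivial co-invariants.
\end{itemize}
\end{definition}

The environment of a one-shot TIOA therefore chooses one number in $[0,1]$ and
does nothing else.

\subsection{Behaviours and Devices}

\paragraph{Behaviours} A \emph{behaviour} $z$ over a set of actions gives each
action $a$ a non-decreasing sequence $z_{a,1},z_{a,2},\dots$ in $[0,\infty]$
that tends to $\infty$. Here $z_{a,k}$ is the time of the $k$th occurrence of
$a$, and $\infty$ means that there is none. Behaviours carry the product
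topology.

A \emph{trace of $z$} of duration $t$ lists, in order of time, all occurrences
before $t$ and any of those at $t$. Simultaneous occurrences may be listed in
any order, as with the tie-breaking coin of~\cite{CKW13}. A \emph{fault} is a
trace that leads to $\top$. A behaviour without faults is \emph{correct}.

\paragraph{Notation} We write $z\wedge t$ for the coordinatewise minimum of $z$
and $t$. Distances $|\cdot|$ are supremum distances, with $|\infty-\infty|=0$.
We put $\clamp(u)=\min(1,\max(0,u))$ and $\sup\emptyset=0$.

\begin{definition}
A \emph{device} is a continuous map $F$ from input behaviours to output
behaviours that is \emph{causal}: $x\wedge t=x'\wedge t$ implies
$F(x)\wedge t=F(x')\wedge t$. It \emph{implements} a TIOA $\P$ if $(x,F(x))$ is
correct for every $x$. We then say that $\P$ is \emph{continuously realisable}.
\end{definition}

This is our reading of Buridan's principle. An output can move, and it can
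disappear by receding to $\infty$, but it cannot jump. We do not require a
device to have finite memory or to be computable.

\subsection{Gain and Tolerance}

For the quantitative notions let $I=\{a_1,\dots,a_n\}$ with $n\ge1$. We identify
$x\in[0,1]^n$ with the behaviour in which each $a_i$ occurs once, at time $x_i$.

A continuous causal map on this cube extends to a device: apply it to the first
occurrence times, capped at $1$. For a one-shot TIOA, the extension is an
implementation as soon as it is correct on $[0,1]$. Indeed, a repeated input
leads to $\bot$, and a late input leads to $\bot$ before any output occurs.

\begin{definition}
Let $C\ge1$ and $\lambda\ge0$. A device $F$ has \emph{gain} $(C,\lambda)$ if
\begin{equation}
\label{eq:gain}
|F(x)\wedge t-F(x')\wedge t|\;\le\;C\,e^{\lambda(t-x_i)}\,(x_i'-x_i)
\end{equation}
for all $t$ and all $x,x'\in[0,1]^n$ that differ only in coordinate $i$, with
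$x_i<x_i'$.
\end{definition}

Thus the effect of perturbing an input grows at most exponentially with the time
since that input. This is the usual model of a regenerative
latch~\cite{Kinniment07}, and we adopt it as an assumption on the technology.

\begin{definition}
Let $x\in[0,1]^n$, $\eps>0$ and $t\le\infty$. A behaviour $(x,y)$ is
\emph{$\eps$-correct up to time $t$} if there is a correct behaviour $(x',y')$,
in which each input occurs exactly once, such that $|x-x'|<\eps$ and
$|y\wedge t-y'\wedge t|<\eps$. We call $(x',y')$ a \emph{witness}. For
$t=\infty$ we simply say \emph{$\eps$-correct}.
\end{definition}

\section{Winding Numbers as Registers}
\label{sec:winding}

\subsection{Affine Machines}

An \emph{affine machine} $M$ has finitely many control states, one of them
initial, and $d$ integer registers. Each of its finitely many transitions $e$
carries a system of linear equations
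\[
U_e\,w+V_e\,w'=c_e
\]
with integer coefficients, relating the old register vector $w$ to the new one
$w'$. A \emph{run} of length $T\le\infty$ is a path $e_1,e_2,\dots$ of $T$
transitions from the initial state, together with vectors
$w_0=0,w_1,w_2,\ldots\in\ZZ^d$ such that $(w_{k-1},w_k)$ solves the system of
$e_k$.

We assume that every control state has an \emph{escape loop}, whose only
equation says that twice the new value of the first register is $1$. Adding such
loops creates no runs.

\paragraph{Simulating Turing machines} A register written in base $3$ with
digits $a\in\{1,2\}$ is a stack. The equation $w'=3w+a$ pushes $a$, the equation
$w=3w'+a$ pops $a$, and $w=w'=0$ tests for emptiness. Two registers therefore
simulate a Turing machine, and the logarithms of their values are linear in the
space used. When we describe a machine, registers that are not mentioned keep
their values.

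\subsection{From Machines to Specifications}

Let $\nu\ge3$ be the largest sum of the absolute values of the coefficients in
an equation of $M$, including its constant. Put
\[
m=2d,\qquad \delta=\frac1{9\nu},\qquad \eps_0=\frac{\delta}{4m+2},\qquad
\sigma(x)=\clamp(3x-1).
\]

\paragraph{Phases} Let $\TT=\mathbb{R}/\ZZ$. Let $\zeta:\TT\to[0,1]^2$ run once
round the boundary of the square at constant speed. For a point $v$ other than
the centre, let $\psi(v)\in\TT$ be the parameter of its radial projection onto
the boundary. We apply both maps to $d$-tuples componentwise. The map $\psi$ is
Lipschitz on the $\delta$-neighbourhood of the boundary, and
\begin{equation}
\label{eq:proj}
|v-\zeta(\theta)|\le\delta\quad\text{implies}\quad|\psi(v)-\theta|\le\delta .
\end{equation}
To see this, note that the projection moves $v$ by at most $\delta$, that
boundary points at distance at most $2\delta$ are joined by an arc of length at
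most $4\delta$, and that the perimeter is $4$.

For a transition $e$, let $R_e\subseteq[0,1]^{1+2m}$ consist of the triples
$(x,\zeta(\theta),\zeta(\theta'))$, with $\theta,\theta'\in\TT^d$, such that
\[
U_e\theta+V_e\theta'\equiv\sigma(x)\,c_e\pmod 1,
\qquad\text{and}\qquad
\theta'=0\ \text{ if }\ \sigma(x)\in\{0,1\}.
\]
Divide $[0,1]^{1+2m}$ into closed cubes of side $\delta/2$, and let $D_e$ be the
union of those that meet $R_e$. The set $R_e$ is definable in linear real
arithmetic, so $D_e$ is computable.

\paragraph{Rounds} The specification $\P_M$ has one input, outputs
$o_1,\dots,o_m$, and one further output, called a \emph{label}, for each
transition of $M$. After an input at time $x\in[0,1]$ it requires an infinite
sequence of rounds. In round $k\ge1$ the component chooses $y_k\in[0,1]^m$ and
emits each $o_l$ at time
\begin{equation}
\label{eq:time}
k+\frac{2l-1+y_{k,l}}{2m+1}.
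\end{equation}
It then emits a label $e_k$ at time $k+1$. The labels must form a path of $M$
from its initial state, and with $y_0=\zeta(0)$ we require
\begin{equation}
\label{eq:round}
(x,y_{k-1},y_k)\in D_{e_k}.
\end{equation}

For a one-shot TIOA and an integer $t\ge1$, let $Z_t$ be the set of truncations
$z\wedge t$, where $z$ has exactly one input, at a time in $[0,1]$, and no fault
of duration less than $t$. We call the TIOA \emph{closed} if every $Z_t$ is
closed.

\begin{lemma}
\label{lem:spec}
These requirements are expressed by a realisable, closed, strongly non-Zeno
one-shot TIOA $\P_M$ with one clock, computable from $M$. Every finite sequence
of valid rounds extends to a correct behaviour.
\end{lemma}

\begin{proof}
We first check that a further round is always possible. The vector $y_{k-1}$
shares a grid cube with some $\zeta(\theta)$. Choose $\theta'$ with
$2\theta'_1\equiv\sigma(x)$, taking $\theta'=0$ if $\sigma(x)\in\{0,1\}$. Then
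$y_k=\zeta(\theta')$ satisfies \eqref{eq:round} for the escape loop.

Membership in $D_e$ depends only on how each coordinate compares with the
multiples of $\delta/2$. A single clock, reset only by labels, can make these
comparisons. A location stores their outcomes for $x$, for $y_{k-1}$ and for the
part of $y_k$ seen so far. It also stores the control state of $M$ and whether
$k=1$.

The next output is enabled at exactly those clock values from which the round
can be completed. These values form a non-empty closed set, and the invariant
bounds the clock by its maximum. The windows in \eqref{eq:time} are disjoint and
lie after time $1$, so an output is always available before an invariant
expires. There are $m+1$ outputs per round, and closedness follows from that of
the sets $D_e$.
\end{proof}

No output of $\P_M$ leads to $\bot$, and its only timeout can be avoided by
sending the input. So neither backpropagation procedure of~\cite{CKW13} changes
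$\P_M$, whatever $M$ does.

\subsection{Runs and Devices}

\begin{lemma}
\label{lem:run2dev}
A run of length $T\le\infty$ gives a device that performs $T$ valid rounds, with
the labels of the run, for every $x\in[0,1]$. The output times of round $k$ are
$12|w_k|$-Lipschitz in $x$. If $T=\infty$, the device implements $\P_M$.
\end{lemma}

\begin{proof}
Put $y_k(x)=\zeta(\sigma(x)w_k)$. Multiplying the equations of $e_k$ by
$\sigma(x)$ shows that $(x,y_{k-1}(x),y_k(x))\in R_{e_k}$. The maps $\sigma$ and
$\zeta$ have Lipschitz constants $3$ and $4$. All outputs come after time $1$,
so the map is causal.
\end{proof}

\begin{lemma}
\label{lem:dev2run}
Let $T\le\infty$, and let $F$ be a device such that $(x,F(x))$ is
$\eps_0$-correct for $\P_M$ up to time $T+3/2$, for every $x\in[0,5/6]$. Then
$M$ has a run of length $T$ whose transitions are the first $T$ labels emitted
by $F$. If $F$ has gain $(C,\lambda)$, then $|w_k|=O(e^{\lambda k})$.
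\end{lemma}

\begin{proof}
Let $J=[0,5/6]$ and $t=T+3/2$. For $x\in J$ the input of a witness comes before
time $1$, so the witness consists of valid rounds.

\emph{The labels do not depend on $x$.} For a label $e$ and an index $r$, the
function $x\mapsto F(x)_{e,r}\wedge t$ is continuous. Each of its values on $J$
is within $\eps_0<1/4$ of an integer at most $T+1$, or of $t$. Since $J$ is
connected, that nearby point is the same for all $x$. Hence all witnesses have
the same first $T$ labels $e_1,e_2,\dots$, and these form a path.

\emph{The winding numbers exist.} For each finite $k\le T$, define $y_k(x)$ by
equating \eqref{eq:time} with the time of the $k$th occurrence of $o_l$ in
$F(x)$. This is a continuous function of $x$. It is within
$(2m+1)\eps_0=\delta/2$ of the corresponding vector of the witness. So
$(x,y_{k-1}(x),y_k(x))$ is within $\delta$ of a point of $R_{e_k}$.

Lift $\psi\circ y_k$ to a continuous map $\Theta_k:J\to\mathbb{R}^d$, with
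$\Theta_0=0$. Within $\delta$ of either end of $J$ the function $\sigma$ equals
$0$ or $1$. By \eqref{eq:proj} and the definition of $R_{e_k}$, both
$\Theta_k(0)$ and $\Theta_k(5/6)$ are therefore within $\delta$ of integer
vectors. Hence $\Theta_k(5/6)-\Theta_k(0)$ is within $2\delta$ of some
$w_k\in\ZZ^d$.

\emph{They satisfy the equations.} Write $U,V,c$ for the data of $e_k$. By
\eqref{eq:proj}, and because $\sigma$ is $3$-Lipschitz, each coordinate of
\[
U\Theta_{k-1}(x)+V\Theta_k(x)-\sigma(x)\,c
\]
is within $3\nu\delta=1/3$ of an integer. By continuity it is the same integer
throughout $J$. Subtracting the values at the two ends of $J$ gives
\[
|Uw_{k-1}+Vw_k-c|\;\le\;\tfrac23+2\nu\delta\;=\;\tfrac89 .
\]
The vector on the left has integer entries, so it is zero.

Finally, \eqref{eq:gain} gives $y_k$ a Lipschitz constant $O(e^{\lambda k})$.
The same then holds for $\Theta_k$, and this bounds $|w_k|$.
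\end{proof}

\section{Continuous Realisability and Refinement}
\label{sec:real}

\subsection{Realisability}

We use two classical facts about primitive recursive trees of finite sequences
of natural numbers~\cite[Ch.~16]{Rogers67}. Having an infinite branch is a
$\Sigma^1_1$-complete property. Some such tree has an infinite branch but no
hyperarithmetical one.

\begin{theorem}
\label{thm:main}
Continuous realisability of deterministic TIOAs is $\Sigma^1_1$-complete. It is
$\Sigma^1_1$-hard for realisable, strongly non-Zeno one-shot TIOAs with one
clock. The reduction also computes a tolerance $\eps_0>0$ such that, in the
negative instances, no device is $\eps_0$-correct on all of $[0,1]$.
\end{theorem}

\begin{proof}
Membership is proved in~\ref{app:upper}. For hardness, take a primitive
recursive tree. We build a machine $M$ that repeatedly guesses a natural number,
appends it to a stored sequence, and checks by a terminating deterministic
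computation that the sequence lies in the tree. It blocks if the check fails.

A guess uses two extra registers $u$ and $v$. A first transition chooses their
new values subject only to $v'=3u'+1$. A loop with equation $v=2v'$ then pushes
one mark per iteration, and may be left at any time. The number of marks is the
number guessed. The loop cannot run forever, because $v\ne0$. It can run any
prescribed number $j$ of times, because $4^j\equiv1\pmod3$.

So $M$ has an infinite run if and only if the tree has an infinite branch. If it
has one, Lemma~\ref{lem:run2dev} gives an implementation of $\P_M$. If it has
none, Lemma~\ref{lem:dev2run} with $T=\infty$ rules out even an
$\eps_0$-correct device.
\end{proof}

\paragraph{Remark} The labels that an implementation emits on input $0$ spell
out a branch. So some of these specifications have an implementation but no
hyperarithmetical one. Undecidability does not depend on such devices. If $M$
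simulates a deterministic Turing machine, its registers grow at most like $3^k$.
Then $\P_M$ has no implementation if the Turing machine halts, and otherwise it
has a computable one with gain $(C,\ln3)$ for some $C$.

\subsection{Refinement and Realisation}

Refinement in~\cite{CKW13} means preservation of $\bot$-freedom in every
realisable environment. We now restrict the environments to devices. A device
with inputs $O$ and outputs $I$ is \emph{safe} for $\P$ if no trace of any of
its behaviours leads $\P$ to $\bot$. We write $\P\sqsubseteq_c\Q$ if every
device that is safe for $\P$ is safe for $\Q$.

\begin{corollary}
\label{cor:ref}
The relation $\sqsubseteq_c$ on deterministic TIOAs is $\Pi^1_1$-complete. It is
$\Pi^1_1$-hard for realisable, strongly non-Zeno TIOAs with one clock.
\end{corollary}

\begin{proof}
Membership is proved in~\ref{app:upper}. Obtain $\P$ from $\P_M$ by exchanging
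inputs with outputs and invariants with co-invariants. This exchanges $\top$ and
$\bot$, so the devices that are safe for $\P$ are the implementations of $\P_M$.
The automaton $\P$ is realisable, since its only non-trivial invariant is at the
initial location, where its output is enabled. Let $\Q$ start in $\bot$, so that
no device is safe for it. Then $\P\sqsubseteq_c\Q$ holds if and only if $\P_M$
has no implementation.
\end{proof}

The realisation operation of~\cite{CKW13} prunes a specification to its
realisable part. The continuous analogue would keep the traces that some
implementation exhibits. No formalism with decidable trace membership can
express the result in general.

\begin{corollary}
\label{cor:fixed}
For one fixed specification $\P_M$, the set of finite traces with rational
delays that are exhibited by some implementation is $\Sigma^1_1$-hard.
\end{corollary}

\begin{proof}
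Apply the construction in Theorem~\ref{thm:main} to a decidable tree whose $j$th
subtree at the root is the $j$th primitive recursive tree. Consider the trace
with $x=0$ and all $y_k=\zeta(0)$ whose labels make the first guess equal to
$j$. By Lemmas~\ref{lem:run2dev} and~\ref{lem:dev2run}, an implementation
exhibits it if and only if the $j$th tree has an infinite branch.
\end{proof}

\subsection{Critical Rates}

The \emph{critical rate} $\Lambda(\P)$ is the infimum of those $\lambda$ for
which $\P$ has an implementation with gain $(C,\lambda)$ for some $C$. It is
$\infty$ if there is no such implementation. Lemmas~\ref{lem:run2dev}
and~\ref{lem:dev2run} give
\begin{equation}
\label{eq:rate}
\Lambda(\P_M)=\inf_{\text{infinite runs}}\ \limsup_{k\to\infty}
\frac{\ln(1+|w_k|)}{k}.
\end{equation}

Call a real number $\alpha$ \emph{limsup-computable} if it is the upper limit of
a computable sequence of rationals. This holds if and only if the set of
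rationals greater than $\alpha$ is $\Sigma^0_2$~\cite{ZW01}. The class contains
non-computable numbers.

\begin{theorem}
\label{thm:rates}
The finite critical rates of closed, strongly non-Zeno one-shot TIOAs with
rational constants are exactly the non-negative limsup-computable reals. Each of
them is the critical rate of such a TIOA that is realisable and has one clock.
\end{theorem}

\begin{proof}
\emph{Necessity.} Fix such a TIOA. Behaviours with one input in $[0,1]$ never
reach $\bot$. By strong non-Zenoness, the points of $Z_t$ therefore have $O(t)$
coordinates below $t$. So $Z_t$ is compact, and it is definable in linear real
arithmetic, effectively in $t$.

Fix rationals $C$ and $\lambda$. For $j\ge1$ consider the following statement.
There are points $(x,y^x)\in Z_j$, one for each multiple $x$ of $2^{-j}$ in
$[0,1]$, that satisfy \eqref{eq:gain} at all multiples $t\le j$ of $2^{-j}$,
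with each right-hand side replaced by a rational upper bound accurate to
$2^{-j}$. This statement is decidable. It holds for all $j$ if there is an
implementation with gain $(C,\lambda)$.

Conversely, suppose that it holds for all $j$. A diagonal subsequence converges
at every dyadic $x$. The limit satisfies \eqref{eq:gain}, and so extends
continuously to $[0,1]$. The truncations of the extension lie in the closed sets
$Z_t$, so it is correct. It is causal because its outputs follow the input.

The existence of an implementation with gain $(C,\lambda)$ is thus a $\Pi^0_1$
property of $(C,\lambda)$. Hence the set of rationals above the critical rate is
$\Sigma^0_2$.

\emph{Sufficiency.} Compressing the time axis of $\P_M$ after time $1$ by an
integer factor $b$ multiplies its critical rate by $b$. It is therefore enough
to obtain the rate $\beta\ln2$ for a limsup-computable $\beta\in[0,1)$.

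We can write $\beta=\limsup_j n_j/j$, with integers $0\le n_j\le j$ computable
in time polynomial in $j$. To do so, run a program that enumerates a defining
sequence for $j$ steps. Then clamp the last term produced and round it to a
multiple of $1/j$.

Let $M$ simulate a deterministic Turing machine that works in stages. Stage $j$
computes $n_j$ and then makes $j$ identical calls to a routine that counts to
$2^{j^2}$ in binary. Each call takes $T_j$ transitions of $M$, where
$2^{j^2}\le T_j\le 2^{j^2}j^{O(1)}$. The space used and the remaining work in
the stage are polynomial in $j$. Give $M$ a third register $v$, which is set to
$1$ at the start of each stage and doubled at every transition of the last $n_j$
calls.

The machine has exactly one infinite run. At any step $k$ of stage $j$ we have
$k\ge T_{j-1}$, so the logarithms of the two stack registers are $o(k)$. After
$r$ doublings in stage $j$ we have $k\ge(j-n_j)T_j+r$ and $r\le n_jT_j$, so
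$(\log_2v)/k\le n_j/j$. The earlier stages take $o(T_j)$ steps in total, so at
the end of stage $j$ this ratio is $n_j/j-o(1)$. Now \eqref{eq:rate} gives
$\Lambda(\P_M)=\beta\ln2$.
\end{proof}

\section{Failure Probability and Settling Time}
\label{sec:law}

When certainty is out of reach, one asks how rarely a device can fail. Fix any
TIOA $\P$ with $n$ inputs, and let $x$ be uniform on $[0,1]^n$. Let
$p_\eps(\lambda)$ be the infimum, over all devices $F$ with gain $(1,\lambda)$,
of the outer probability that $(x,F(x))$ is not $\eps$-correct. There is no time
horizon, so a violation counts however late it occurs. Put
\[
S^-(\eps)=\liminf_{\lambda\to\infty}\frac{-\ln p_\eps(\lambda)}{\lambda},
\qquad
S^+(\eps)=\limsup_{\lambda\to\infty}\frac{-\ln p_\eps(\lambda)}{\lambda}.
\]
Both are non-decreasing functions with values in $[0,\infty]$.

\subsection{General Case}

We show that a good device for one large $\lambda$ yields devices with the same
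exponent for all sufficiently large $\lambda$. The intermediate object does not
mention probability.

\begin{definition}
Let $\eta,\eps>0$ and $L\in\mathbb{N}$. An \emph{$(\eta,L,\eps)$-core} consists
of a device $E$, with gain $(C,\lambda)$ for some $C$ and $\lambda$, and grids
$\Gamma_0\subseteq\dots\subseteq\Gamma_L$. Here $\Gamma_k$ divides $[0,1]$ into
cells of equal length $h_k\le\eta$. We require the following.
\begin{enumerate}
\item[(K1)] Moving one coordinate of $x$ within a cell $[u,u+h_k]$ of $\Gamma_k$
changes $E(x)\wedge(u+k\eta)$ by at most $\eta/n$.
\item[(K2)] The behaviour $(x,E(x))$ is $\eps$-correct whenever
$x\in\Gamma_{k_1}\times\dots\times\Gamma_{k_n}$ and $k_1+\dots+k_n\le L$.
\end{enumerate}
\end{definition}

Informally, (K1) says that an input can still be rounded to $\Gamma_k$ unnoticed
at time $k\eta$ after its arrival. Condition (K2) says that the device is
correct if the times spent waiting for such roundings add up to at most $L\eta$.

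\begin{lemma}
\label{lem:dev2core}
If $L\eta<S^+(\eps)$, there is an $(\eta,L,\eps+\eta)$-core.
\end{lemma}

\begin{proof}
Fix $s$ with $L\eta<s<S^+(\eps)$, and fix $h_0\le\eta/n$ with $1/h_0$ an
integer. For arbitrarily large $\lambda$ there is a device $F$ with gain
$(1,\lambda)$ that is $\eps$-correct outside a Borel set $B$ of measure less
than $e^{-\lambda s}$. Let $R=\lceil e^{\lambda\eta}\rceil$ and
$h_k=h_0R^{-k}$.

Choose $\theta$ uniformly in $[0,h_0]^n$ and put
$\varphi(x)=\theta+(x\wedge(1-h_0))$. For each fixed $x$, the point $\varphi(x)$
lies in $B$ with probability at most $h_0^{-n}e^{-\lambda s}$. Condition (K2)
concerns at most $(L+1)^n(2/h_0)^nR^L$ points. Since
$R^L\le2^Le^{\lambda L\eta}$, the expected number of them that $\varphi$ sends
into $B$ is less than $1$ for large $\lambda$. Fix such a $\lambda$, and a
$\theta$ for which that number is zero.

Let $E(x)=F(\varphi(x))+h_0$. We have $|\varphi(x)-x|\le h_0$, which gives (K2).
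The added delay makes up for any input that $\varphi$ moves earlier, so $E$ is
causal and has gain $(1,\lambda)$. Condition (K1) follows from
$e^{\lambda k\eta}h_k\le h_0$.
\end{proof}

\begin{lemma}
\label{lem:core2dev}
If there is an $(\eta,L,\eps)$-core, then $S^-(\eps+7\eta)\ge(L+1)\eta$.
\end{lemma}

\begin{proof}
Let $E$ have gain $(C,\lambda_0)$. Take any $\lambda>\max(1,\lambda_0)$ with
$e^{\lambda\eta}\ge2C/\eta$, and put $K=e^{(\lambda-\lambda_0)\eta}$. We
construct a device with gain $(1,\lambda)$.

\emph{Step 1: latches.} Let $r_k$ map each cell of $\Gamma_k$ onto itself as
follows. It equals the left endpoint on the first fraction $1-1/K$ of the cell,
and rises with slope $K$ on the remainder, which we call the \emph{ramp}. Let
$\pi_0$ be the identity, $\pi_{k+1}=r_k\circ\pi_k$, and $\pi=\pi_{L+1}$. Then
$\pi_k$ is $K^k$-Lipschitz. For $k\le L$, the points
$\pi_k(u),\dots,\pi_{L+1}(u)$ lie in one cell of $\Gamma_k$, inside a cell of
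$\Gamma_0$ that contains $u$.

If $\pi(x_i)\notin\Gamma_{k-1}$, then $x_i$ has passed through the ramps of
$r_0,\dots,r_{k-1}$. This has probability $K^{-k}$, because a value that has
passed through a ramp is again uniformly distributed. Suppose that $\pi(x)$,
taken coordinatewise, is not one of the points in (K2). Then there are
$k_1+\dots+k_n=L+1$ such that each $x_i$ has passed through its first $k_i$
ramps. So $(\pi(x),E(\pi(x)))$ is $\eps$-correct except with probability at most
\begin{equation}
\label{eq:fail}
(L+2)^nK^{-(L+1)}=(L+2)^n\,e^{-(\lambda-\lambda_0)(L+1)\eta}.
\end{equation}

\emph{Step 2: one latch at a time.} The map $E\circ\pi$ amplifies too early, so
we approximate it using only the latches that have had time to act. Put
$\pi_k=\pi_0$ for $k<0$ and $\pi_k=\pi$ for $k>L$, and interpolate linearly to
real indices. For $t\ge0$ define
\[
\kappa_i=\frac{t-x_i}{\eta}+2,\qquad
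\xi^t(x)_i=\pi_{\kappa_i}(x_i),\qquad
g^t(x)=E(\xi^t(x))\wedge t .
\]
We claim that
\begin{equation}
\label{eq:approx}
|g^t(x)-E(\pi(x))\wedge t|\le\eta .
\end{equation}
Replace $\xi^t(x)_i$ by $\pi(x_i)$ one coordinate at a time, and let
$k=\lfloor\kappa_i\rfloor$. If $k>L$, the two values are equal. If $k<0$, both
exceed $t$, and by causality nothing changes. Otherwise both lie in a cell of
$\Gamma_k$ whose left endpoint $u$ is at least $x_i-\eta$. Then $u+k\eta>t$, and
(K1) bounds the change by $\eta/n$. This proves \eqref{eq:approx}.

Next we bound the slope of $g^t$ as a function of $x_i$. We always have
$\xi^t(x)_i\ge x_i-\eta$, so $g^t$ does not depend on $x_i$ in the range
$x_i\ge t+\eta$. Elsewhere $\kappa_i\ge1$, and the slope of $\xi^t(x)_i$ is at
most $K^{\kappa_i+1}+1\le2K^{\kappa_i+1}$. The extra $1$ accounts for the change
of index, since $|\pi_{k+1}-\pi_k|\le\eta$. Multiplying by the bound
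$Ce^{\lambda_0(t-x_i+\eta)}$ for $E\wedge t$, we find that the slope of $g^t$ is
at most
\begin{equation}
\label{eq:slope}
2C\,e^{\lambda(t-x_i+3\eta)} .
\end{equation}

\emph{Step 3: firing.} For each output coordinate $j$ define
\[
\omega^t_j(x)=\clamp\Bigl(\frac{t-\eta-g^t_j(x)}{\eta}\Bigr),\qquad
F_j(x)=\inf_{t\ge0}\bigl(t+4\eta-\ln\omega^t_j(x)\bigr).
\]
Write $y=E(\pi(x))$. If $\omega^t_j(x)>0$, then \eqref{eq:approx} gives $y_j<t$.
If $y_j$ is finite and $t=y_j+3\eta$, it gives $\omega^t_j(x)=1$. Hence
\begin{equation}
\label{eq:close}
y_j+4\eta\;\le\;F_j(x)\;\le\;y_j+7\eta .
\end{equation}
The formula for $F_j$ is monotone in the values $g^t_j$. Together with
\eqref{eq:close}, this shows that $F(x)$ is a behaviour.

Fix a time $t'$. Only terms with $t\le t'-4\eta$ affect $F\wedge t'$. These do
not depend on $x_i$ in the range $x_i\ge t'$, so $F$ is causal. Where such a
term is at most $t'$, we have
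$1/\omega^t_j\le e^{t'-t-4\eta}\le e^{\lambda(t'-t-4\eta)}$. By
\eqref{eq:slope}, its slope in $x_i$ is then at most
\[
\frac{2C}{\eta}\,e^{\lambda(t'-x_i-\eta)}\;\le\;e^{\lambda(t'-x_i)} .
\]
This bound decreases in $x_i$. So each term, truncated at $t'$, satisfies
\eqref{eq:gain} with constants $(1,\lambda)$, and so does their infimum.

Thus $F$ is a device with gain $(1,\lambda)$. By \eqref{eq:close} and
$|\pi(x)-x|\le\eta$, it is $(\eps+7\eta)$-correct except with the probability in
\eqref{eq:fail}. Letting $\lambda\to\infty$ proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:law}
Let each input of a TIOA $\P$ arrive once, independently and uniformly in
$[0,1]$. For all but countably many $\eps>0$, the limit
\[
\lim_{\lambda\to\infty}\frac{-\ln p_\eps(\lambda)}{\lambda}
\]
exists in $[0,\infty]$. As $\eps\to0$, both $S^-(\eps)$ and $S^+(\eps)$ tend to
\[
S(\P)=\lim_{\eta\to0}\ \sup\{L\eta:\text{there is an $(\eta,L,2\eta)$-core}\}.
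\]
\end{theorem}

\begin{proof}
Let $\eps<\eps'$ and $0\le s<S^+(\eps)$. Apply the two lemmas with
$\eta=(\eps'-\eps)/8$ and $L=\lfloor s/\eta\rfloor$. They give $S^-(\eps')>s$.
Hence
\[
S^-(\eps)\le S^+(\eps)\le S^-(\eps') .
\]
So the two functions have the same limit at $0$. They agree wherever the
monotone function $S^-$ is continuous, which excludes only countably many
points. The two lemmas also place the supremum in the statement between
$S^+(\eta)-\eta$ and $S^-(9\eta)$.
\end{proof}

We call $S(\P)$ the \emph{settling time} of $\P$.

\subsection{One-Shot Case}

For one-shot TIOAs the settling time has a direct meaning. Call $s\ge0$
\emph{tenable} if, for every $\eps>0$, there is a device $F$ such that
$(x,F(x))$ is $\eps$-correct up to time $x+s$ for every $x\in[0,1]$. This notion
involves neither gain nor probability.

\begin{theorem}
\label{thm:postpone}
For a one-shot TIOA $\P$, the settling time $S(\P)$ is the supremum of the
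tenable numbers.
\end{theorem}

\begin{proof}
Let $0\le s<s'<S(\P)$ and $\eps>0$. For all large $\lambda$, some device $F$
with gain $(1,\lambda)$ is $(\eps/2)$-correct outside a set of measure less than
$r=e^{-\lambda s'}$. Every $x$ is then within $r$ of a point $x'$ outside that
set. Up to time $x+s$, the outputs $F(x)$ and $F(x')$ differ by at most
$re^{\lambda(s+r)}$, which tends to $0$. So $s$ is tenable.

Conversely, let $s$ be tenable and let $\eta>0$. Put $L=\lfloor s/\eta\rfloor$
and $\eps=\eta/3$, and take $F$ as in the definition. By compactness, only
finitely many coordinates of $F$ ever fall below $1+s$ on $[0,1]$. So there is a
grid $\Gamma$ of mesh $h\le\eps$ on whose cells $F\wedge(1+s)$ varies by at most
$\eps$. For each $u\in\Gamma$, let $y^u$ be the output part of a witness for
$(u,F(u))$. For $\alpha\in[0,1]$ define, coordinatewise,
\[
E(u+\alpha h)=2\eps-\ln\bigl((1-\alpha)e^{-y^u}+\alpha e^{-y^{u+h}}\bigr).
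\]
On each cell, $E-2\eps$ lies between $y^u$ and $y^{u+h}$.

Since $\P$ is one-shot, all outputs of $y^u$ come after $u-\eps$. Hence all
outputs of $E(x)$ come at time $x$ or later, and $E$ is causal. The slope of
$E\wedge t$ is at most $e^t/h$, so $E$ has gain $(e/h,1)$.

Take $\Gamma_0=\dots=\Gamma_L=\Gamma$. Up to time $u+s$, the behaviours $y^u$
and $y^{u+h}$ differ by at most $3\eps=\eta$, which gives (K1). For
$u\in\Gamma$, the behaviour $(u,E(u))$ is within $2\eps$ of the chosen witness,
which gives (K2) with tolerance $2\eta$. Letting $\eta\to0$ in
Theorem~\ref{thm:law} yields $S(\P)\ge s$.
\end{proof}

\begin{corollary}
\label{cor:integer}
The settling time of a one-shot TIOA with integer constants is an integer or
$\infty$.
\end{corollary}

\begin{proof}
Let $f$ be an increasing homeomorphism of $\mathbb{R}$ with $f(0)=0$ and
$f(t+1)=f(t)+1$. Retime each behaviour whose input is at $x$ by the map
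$t\mapsto f(t-x)-f(-x)$. This map fixes $0$ and preserves every comparison of a
time difference with an integer, so it preserves correctness. It moves the input
to $\tilde x=-f(-x)$ and the time $x+s$ to $\tilde x+f(s)$. The map
$x\mapsto\tilde x$ is a homeomorphism of $[0,1]$.

Suppose that $s$ is tenable. We may assume that the devices in the definition
emit nothing before the input, since replacing $F(x)$ by $\max(F(x),x)$ keeps
the same witnesses. Retiming them then gives devices again. As $f$ is uniformly
continuous, these show that $f(s)$ is tenable. If $s$ is not an integer, $f(s)$
can be any number strictly between $\lfloor s\rfloor$ and $\lceil s\rceil$. The
claim follows from Theorem~\ref{thm:postpone}.
\end{proof}

\begin{corollary}
\label{cor:uncomputable}
If $T$ is the supremum of the lengths of the runs of $M$, then
$T\le S(\P_M)\le T+5/2$. Consequently, for realisable, strongly non-Zeno
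one-shot TIOAs with one clock, finiteness of the settling time is undecidable,
and its finite values have no computable bound in the size of the automaton.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:spec} and~\ref{lem:run2dev}, a run of length $k$ gives a
device that agrees with a correct behaviour up to time $k+1\ge x+k$. So $k$ is
tenable. If $T$ is finite, then $T+5/2$ is not tenable, since
Lemma~\ref{lem:dev2run} would give a run of length $T+1$. Now apply
Theorem~\ref{thm:postpone}. For the consequences, let $M$ simulate a
deterministic Turing machine.
\end{proof}

\section{A Synchronisation Example}
\label{sec:exam}

We compare three one-shot specifications for a component that receives a start
signal at time $x\in[0,1]$. All three are realisable in the sense
of~\cite{CKW13}.

\paragraph{Synchroniser} Within time $D>0$ of the signal, the component must
emit exactly one of $early$ and $late$. It must choose $early$ if $x\le1/3$ and
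$late$ if $x\ge2/3$. The silent device shows that $D$ is tenable. Suppose that
$s>D$ were tenable, and take $\eps$ small. Consider the set of $x\in[0,5/6]$ for
which $early$ occurs before $x+(D+s)/2$, and the corresponding set for $late$.
These would be disjoint, non-empty and open, and would cover the interval, which
is impossible. So the settling time is $D$, and we recover the classical
exponent.

\paragraph{Phase doubler} Let $M$ take one transition $w'=1$ and then repeat
$w'=2w$. Then $\P_M$ asks for a phase that starts at $\sigma(x)$ and is
approximately doubled in every round. The only infinite run has $w_k=2^{k-1}$,
so the critical rate is $\ln2$. A sufficiently fast technology meets this
specification with certainty. A technology with $\lambda<\ln2$ cannot, whatever
the design and however large the constant $C$.

\paragraph{Phase halver} Let $M$ take one transition $v'=3u'+1$ and then repeat
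$v=2v'$. It has runs of every finite length and no infinite run. For each time
horizon some device is therefore correct up to that horizon, and the settling
time is infinite. Yet no device is correct forever. Repeated halving is the
familiar construction of the dyadic solenoid, which is connected but not
path-connected.

\section{Comparison with Related Work}
\label{sec:comp}

The theories in~\cite{dAHS02,GLLLNW23,CKW12,CKW13} decide consistency or
compatibility by solving timed games, with no continuity requirement on
strategies. Our results do not contradict them. The automata $\P_M$ are
realisable in the sense of~\cite{CKW13} for every $M$, because a discontinuous
strategy can always take the escape loops.

Other work on implementability limits the precision of the controller. Cassez,
Henzinger and Raskin~\cite{CHR02} prove undecidability of control with an
unknown sampling rate. Chatterjee, Henzinger and Prabhu~\cite{CHP11} solve games
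in which the controller must tolerate a given jitter. Both allow discrete
decisions to be taken instantly. Undecidability of timed synthesis with one
clock is known for winning conditions given by nondeterministic
automata~\cite{CLP20,LLPP26}, and high undecidability is known for universality
of nondeterministic timed B\"uchi automata~\cite{AD94}. Theorem~\ref{thm:main}
uses neither nondeterminism nor acceptance conditions.

The continuity argument against bounded-time arbitration is due to Lamport and
Palais~\cite{LP76} and to Marino~\cite{Marino81}. The first step of
Lemma~\ref{lem:dev2run} and the synchroniser example are instances of it.
Lamport's question in~\cite{Lamport03} concerns untimed synchronisation, and we
do not settle it in that form.

Friedrichs, F\"ugger and Lenzen~\cite{FFL18} show that metastability can be
contained without being resolved. They classify the functions that clocked
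circuits can compute in a three-valued model. F\"ugger, Lenzen and
Schmid~\cite{FLS22} specify timed circuits directly by their input/output
behaviour, as we do for devices. Overlapping synchronisation with useful work is
an established design technique~\cite{TYM14}. Theorem~\ref{thm:postpone}
determines the best exponent that any such technique can achieve for a one-shot
specification in our model.

Several of our methods have precedents in other areas.
\begin{itemize}
\item \emph{Topology and undecidability.} Solvability of finite wait-free tasks
is undecidable, by reduction from contractibility of loops~\cite{GK99,HR97}.
That problem is recursively enumerable and its obstruction is two-dimensional.
Here the parameter space is an interval, and the difficulty comes from the
unbounded duration of the behaviour. It is also known that path components of
general compact sets need not be Borel~\cite{Becker92}.
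\item \emph{Computability.} The connection between unbounded choice, infinite
branches and $\Sigma^1_1$-hardness is standard~\cite{Harel86}.
Theorem~\ref{thm:rates} follows the pattern of Hochman and
Meyerovitch~\cite{HM10}, who characterise the entropies of multidimensional
shifts of finite type by a computability condition.
\item \emph{Averaging.} The random translation of a grid in
Lemma~\ref{lem:dev2core} is adapted from the deformation argument of Federer and
Fleming~\cite{FF60}.
\end{itemize}

\section{Conclusion and Future Work}
\label{sec:concl}

Requiring implementations to be continuous makes realisability of deterministic
timed specifications $\Sigma^1_1$-complete, already for one clock and one input
event. An effective specification theory for continuous components must
therefore be incomplete or exclude some of these automata. Failure probabilities
are better behaved. When each input arrives once, uniformly at random, every
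specification has a settling time, although that number cannot be computed in
general.

We have not treated unbounded streams of random inputs, for which the natural
quantity is the mean time between failures. We also do not know whether finite
settling times are always rational when there are several inputs. A third
question is which natural classes of specifications have a decidable continuous
realisability problem.

\appendix

\section{Coding Devices}
\label{app:upper}

We prove the upper bounds in Theorem~\ref{thm:main} and
Corollary~\ref{cor:ref}. Identify $[0,\infty]$ with $[0,1]$ by
$t\mapsto t/(1+t)$. Let $B_n$ be the compact polytope of input behaviours in
which each input occurs at most $n$ times.

A \emph{code} lists, for all $n$, $k$ and outputs $o$, a sequence of rational
polynomials on $B_n$ whose terms from the $j$th onwards differ by at most
$2^{-j}$. It thus describes continuous functions $F^n_{o,k}$. We call it a
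\emph{device code} if the following hold.
\begin{enumerate}
\item The functions take values in $[0,\infty]$ and are non-decreasing in $k$.
Each $F^n$ is causal, and $F^{n+1}$ extends $F^n$.
\item For all integers $n$ and $t$, there is a $k$ such that $F^n_{o,k}>t$
throughout $B_n$ for every $o$.
\end{enumerate}

\paragraph{Device codes describe exactly the devices} The restrictions of a
device to the sets $B_n$ have a code, by polynomial approximation. They satisfy
the second condition by compactness.

Conversely, take a device code, an input behaviour $x$ and a time $t$. Choose
$n$ with $x_{a,n+1}>t$ for all inputs $a$, and let $x^n$ keep the first $n$
occurrences of each input. Define $F(x)\wedge t=F^n(x^n)\wedge t$. By the first
condition these definitions are consistent and $F$ is causal. By the second,
$F(x)$ is a behaviour. The same $n$ serves on a neighbourhood of $x$, so $F$ is
continuous.

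By causality, every trace of a behaviour $(x,F(x))$ already arises from an input
in some $B_n$.

\paragraph{The conditions are arithmetical} Consider a subset of a
finite-dimensional cube that is defined by a Boolean combination of inequalities
between continuous functions computable from the code. A strict inequality is a
countable union of non-strict ones. So the set is an effective countable union
of compact sets, and emptiness of each of these is semidecidable from the code.
Emptiness of the whole set is therefore arithmetical in the code. This shows
that being a device code is an arithmetical property.

The same holds for the statement that no trace leads a given TIOA to $\top$, or
to $\bot$. Fix $n$, a finite sequence of actions, and an integer bound on the
duration. The unknowns are $x\in B_n$ and the duration $t$. The sequence gives a
trace of $(x,F(x))$ leading to the state in question exactly when:
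\begin{itemize}
\item the listed occurrences have non-decreasing times, all at most $t$;
\item the first unlisted occurrence of each action has time at least $t$;
\item the listed times and $t$ satisfy the Boolean combination of linear
constraints that describes reaching that state along the sequence.
\end{itemize}
This is a set of the kind just considered.

Continuous realisability thus asserts the existence of a code with an
arithmetical property, and so it is in $\Sigma^1_1$. The negation of
$\P\sqsubseteq_c\Q$ asserts the existence of a device code that is safe for $\P$
and not for $\Q$. Hence $\sqsubseteq_c$ is in $\Pi^1_1$.

\end{document}
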